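# A Short Proof of Semi-complete Strategy Synthesis for Polynomial Reachability Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a polynomial reachability game, two players update finitely many real variables subject to polynomial constraints, and the player REACH tries to force a visit to a target set. The main theorem of Chatterjee et al. [2026] asserts that a polynomial ranking certificate, with a polynomial strategy that decreases it, can be found by a sound algorithm that succeeds for all large values of a parameter $D$ and takes sub-exponential time for each fixed $D$. We prove these guarantees by a short argument, after changing the last two steps of the algorithm. One polynomial identity replaces the translation based on the theorems of Farkas and Putinar, and compactness is no longer needed. For rational input and fixed $D$, the identity gives a system of quadratic equations of polynomial size. Solving the whole system meets the time bound that the original argument supplies. Searching only for solutions with at most $D$ nonzero entries takes polynomial time and remains semi-complete. In both cases, the required $D$ depends on the game.

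## 1 Introduction

Games on graphs describe a system acting against a hostile environment. In a reachability game, REACH wants the play to enter a target set and SAFE wants to prevent this. When states contain real variables, the winner is undecidable. One therefore looks for *semi-complete* algorithms, which succeed whenever a witness of a prescribed form exists.

Chatterjee et al. [2026] take ranking certificates as witnesses and search for them with polynomial templates. The resulting constraints are universally quantified, and the substance of their main result (their Theorem 5) is the removal of these quantifiers. For this they cite the translation of Asadi et al. [2021]. It works on entailments in a normal form and treats satisfiable and unsatisfiable premises separately. It draws on Farkas' lemma, Putinar's Positivstellensatz and Hilbert's Nullstellensatz.

Our proof uses none of these. We describe a *violation* of the constraints by polynomial equations and ask for one identity showing that these equations have no real solution.

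***Contributions.***

- *Theory.* We recall the short classical proofs that ranking certificates are sound, and that they are complete when SAFE has finitely many choices in each state (Section 3).
- *Automation.* For games with rational coefficients, we prove soundness, semi-completeness and the fixed-$D$ time bound. Arbitrary Boolean combinations of strict and non-strict inequalities are allowed, and the domain need not be compact (Section 4).
- *Case studies.* Three small games explain why we change the algorithm and how the hypothesis of semi-completeness must be read (Section 5). The proof does not depend on them.

***Novelty and limitations.*** The quantifiers are removed by two lemmas, each proved in one paragraph. We cite only the transfer principle for real fields and the existential solver that the original proof also cites.

Our theorem concerns a modified algorithm. The original translation is not semi-complete as claimed (Example 1). Unless the Exponential Time Hypothesis fails, the original algorithm also cannot run in time $2^{O(N^{1-\varepsilon})}$ on $N$-bit inputs, for any $\varepsilon>0$ (Example 2).

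Our polynomial bound for fixed $D$ arises because $D$ also limits the number of nonzero unknowns. It meets the stated guarantee, but does not indicate practical efficiency. Like the original theorem, ours gives no bound on the required $D$, and we do not claim that the two algorithms succeed at the same $D$.

***Related work.*** The ingredients are known. Our contribution is to show that they suffice for this theorem.

The closest technique is that of Platzer et al. [2009], who verify a given arithmetic formula by converting inequalities to equations and finding a real Nullstellensatz witness. We do the same for formulas with unknown coefficients, naming subformulas as in Tseitin [1968]. Lemma 7 is the weak real Nullstellensatz [Krivine, 1964; Dubois, 1969], and its proof by localization is standard real algebra; see Lam [1984] for background.

The closest work on synthesis is that of Goharshady et al. [2023]. They combine the real Nullstellensatz with the theorems of Farkas, Handelman and Putinar, and assume bounded variables for completeness. They also prove their problem NP-hard and set unknowns to zero as a solver heuristic. As they observe, template constraints can instead be handed to a decision procedure for formulas with quantifier alternation. That route leaves the entire removal of quantifiers to the cited procedure.

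## 2 Preliminaries

We use the model of Chatterjee et al. [2026].

**Definition 1 (Reachability game).** A game consists of:

- a domain $X\subseteq\mathbb R^n$;
- a finite set $L$ of labels, each owned by REACH or SAFE;
- an initial state $s_0=(l_0,x_0)$ in the state space $L\times X$;
- a target set $\mathcal O\subseteq L\times X$;
- finitely many transitions $\tau=(l,l',G,U)$, with guard $G\subseteq X$ and update relation $U\subseteq G\times X$.

The state $(l',x')$ is a *successor* of $(l,x)$ if $(x,x')\in U$ for some transition $(l,l',G,U)$. The guards leaving each label partition $X$, and every state has a successor. We write $\mathcal O_l=\{x:(l,x)\in\mathcal O\}$.

***Plays and strategies.*** A play starts at $s_0$, and the owner of the current label repeatedly selects a successor. A strategy prescribes a player's choices. It is *memoryless* if they depend only on the current state. A strategy of REACH is *winning* if every play that follows it visits $\mathcal O$.

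***Two classical facts.*** These are the only results cited in our proof.

**Fact A (Transfer).** *Let $K\supseteq\mathbb R$ be a field in which $-1$ is not a sum of squares. If finitely many real polynomials have a common zero with coordinates in $K$, then they have a common real zero.*

This is Tarski's transfer principle applied to a real closure of $K$, which exists by Artin–Schreier theory [Bochnak et al., 1998, Chapter 1 and Section 4.1].

**Fact B (Existential solver)** [Grigor'ev and Vorobjov, 1988]. *Consider $s$ polynomial inequalities in $k$ unknowns, with degrees below $\delta$ and integer coefficients of at most $M$ bits. In time polynomial in $M(s\delta)^{k^2}$, one can decide whether they have a real solution and, if so, compute one with algebraic coordinates.*

## 3 Ranking Certificates for Reachability Games

The following notion of Chatterjee et al. [2026] extends the ranking functions of Floyd [1967]. Given $f:L\times X\to\mathbb R$, call a successor $s'$ of $s$ *ranking* if $0\le f(s')\le f(s)-1$. Call $s$ *active* if $s\notin\mathcal O$ and $f(s)\ge0$.

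**Definition 2 (Ranking certificate).** The function $f$ is a ranking certificate if:

- (C1) $f(s_0)\ge0$;
- (C2) all successors of each active SAFE state are ranking;
- (C3) each active REACH state has a ranking successor.

**Theorem 3 (Soundness).** *If $f$ is a ranking certificate, every strategy of REACH that chooses ranking successors at active states reaches $\mathcal O$ within $f(s_0)$ moves. In particular, REACH has a memoryless winning strategy.*

**Theorem 4 (Completeness for finite branching).** *If every SAFE state has finitely many successors and REACH has a winning strategy, then a ranking certificate exists.*

Both theorems are from Chatterjee et al. [2026]. Appendix A proves them by the usual descent and attractor arguments [Mazala, 2002].

## 4 Algorithm for Solving Polynomial Games

***Assumption: Polynomial games.*** The sets $X$, $\mathcal O_l$, $G$ and $U$ are given by formulas built with $\neg,\wedge,\vee$ from polynomial inequalities with rational coefficients. We use the same letter for a set and its formula. The vector $x_0$ is rational, polynomials are written as lists of terms, and $N\ge2$ is the bit length of the input.

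***Ranked pairs.*** Take a real polynomial $f_l$ for each label and a real polynomial map $\sigma_l:\mathbb R^n\to\mathbb R^n$ for each REACH label. Put $f(l,x)=f_l(x)$. At a REACH state $(l,x)$, the map $\sigma$ proposes the move to $(l',\sigma_l(x))$, where $l'$ is the destination of the transition whose guard contains $x$.

We call $(f,\sigma)$ a *ranked pair* if $f$ is a ranking certificate and $\sigma$ proposes a ranking successor at every active REACH state. At other states, an illegal proposal is replaced by any legal move. These are the pairs described by the constraints of Chatterjee et al. [2026] and used in their semi-completeness proof. Example 3 shows why the link between $f$ and $\sigma$ belongs in the hypothesis.

***Algorithm overview.*** The input is a game and an integer $D\ge1$. Steps 1 and 2 are those of the original algorithm, written uniformly for the two players. Steps 3 and 4 differ from it.

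***Step 1: Templates.*** Write each $f_l$ and each coordinate of each $\sigma_l$ as a polynomial of degree at most $D$ with unknown coefficients. Let $c$ be the vector of these coefficients.

***Step 2: Constraints.*** For a transition $\tau=(l,l',G,U)$, the moves to be checked are

$$
M_\tau(x,x')=\begin{cases}X(x')\wedge U(x,x')&\text{if SAFE owns }l,\\ x'=\sigma_l(x)&\text{if REACH owns }l.\end{cases}
$$

Let $\Phi(c;x,x')$ be the conjunction of $f_{l_0}(x_0)\ge0$ and, for all $\tau$, the implications

$$
\begin{aligned}
&X(x)\wedge G(x)\wedge\neg\mathcal O_l(x)\wedge f_l(x)\ge0\wedge M_\tau(x,x')\\
&\qquad\Longrightarrow\ X(x')\wedge U(x,x')\wedge 0\le f_{l'}(x')\le f_l(x)-1 .
\end{aligned}
$$

This restates the definition of a ranked pair:

$$
c\text{ describes a ranked pair}\iff \Phi(c;x,x')\text{ holds for all }x,x'\in\mathbb R^n. \tag{1}
$$

Write $\Phi$ using only $\neg$, $\wedge$ and atoms $p\ge0$. For instance, $p>0$ becomes $\neg(-p\ge0)$, and an equation becomes two inequalities. This increases the size by a constant factor. No template is substituted into another, so every $p$ is affine in $c$.

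***Step 3: One identity.*** Introduce a variable $b_\varphi$ for each occurrence of a subformula $\varphi$ in $\Phi$, and a further variable $u_\varphi$ if $\varphi$ is an atom. Form the following equations.

| Subformula $\varphi$ | Equations |
|---|---|
| $p\ge0$ | $b_\varphi(p-u_\varphi^2)=0$ and $(1-b_\varphi)(1+pu_\varphi^2)=0$ |
| $\neg\psi$ | $b_\varphi+b_\psi-1=0$ |
| $\psi\wedge\chi$ | $b_\varphi-b_\psi b_\chi=0$ |

Add the equation $b_\Phi=0$, which says that $\Phi$ is violated. Denote all the left-hand sides by $q_1(c;y),\dots,q_m(c;y)$, where $y=(x,x',b,u)$.

Now take polynomials $g_1,\dots,g_D,h_1,\dots,h_m$ in $y$, of degree at most $D$ and with unknown coefficients, and require

$$
1+\sum_{i=1}^{D}g_i(y)^2=\sum_{j=1}^{m}h_j(y)\,q_j(c;y). \tag{2}
$$

Equating the coefficients of each monomial in $y$ gives a system of equations $Q_D$. Its unknowns are $c$ and the coefficients of the $g_i$ and $h_j$. It is quadratic because each $q_j$ is affine in $c$.

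***Step 4: Solving.*** For each set of $D$ unknowns of $Q_D$, set the others to zero and apply Fact B. If a solution is found, return the pair $(f,\sigma)$ described by its $c$-part. Otherwise, return UNKNOWN.

The *unrestricted variant* instead applies Fact B once, to all of $Q_D$.

**Theorem 5.** *For polynomial reachability games with rational data, the algorithm has the following properties.*

1. *(Soundness) If it returns $(f,\sigma)$, then $f$ is a ranking certificate and $\sigma$ is a memoryless winning strategy of REACH.*
2. *(Semi-completeness) If the game has a ranked pair, the algorithm returns one for every sufficiently large $D$. The domain $X$ need not be compact.*
3. *(Complexity) For each fixed $D$, its running time is polynomial in $N$, and hence sub-exponential.*

*The unrestricted variant also satisfies 1 and 2. For fixed $D$, it is a polynomial-time reduction to one system of quadratic equations, and its total running time is $2^{N^{O(1)}}$.*

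Appendix B contains the proof.

The last bound is also what the original complexity argument yields, since that argument applies Fact B to a quadratic system with polynomially many unknowns. Thus Theorem 5 covers the original time guarantee whether "sub-exponential" is read literally or as a name for the Grigor'ev–Vorobjov bound.

## 5 Case Studies

**Example 1 (Why Step 3 changes).** The theorem of Putinar [1993] requires strict positivity, whereas the constraints of a game can be tight. The following game uses a familiar obstruction; compare Stengle [1996].

Describe $X=[0,1]$ by $x^3\ge0\wedge1-x^2\ge0$. REACH starts at $(R,0)$ and moves to a label $T$, with a trivial guard and the update $x'=x\wedge x'\ge0$. The label $T$ has an identity loop, and the targets are exactly the states at $T$. Then $f_R=1$, $f_T=0$ and $\sigma(x)=x$ form a ranked pair.

Every ranked pair has $f_R(0)\ge1$ and $\sigma(0)=0$. In particular, the premise of the constraint at $R$ is satisfiable. The Putinar translation must therefore express both $\sigma$ and $\sigma-x$ in the form

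$$
a_0+a_1x^3+a_2(1-x^2)+a_3f_R,
$$

where the $a_i$ are sums of squares. If such an expression vanishes at $0$, then so do $a_0,a_2,a_3$. As sums of squares, they vanish to second order, so the expression has derivative zero at $0$. This gives both $\sigma'(0)=0$ and $\sigma'(0)=1$. Hence that translation fails for every $D$, although $X$ is compact.

**Example 2 (Why Step 4 changes).** Given a 3-CNF formula with $n$ variables and $m$ clauses, use game variables $x_1,\dots,x_n,z$ on the ball $|x|^2+z^2\le4n+10$. REACH starts at the origin with label $R$. It moves to a SAFE label $T$, which has an identity loop. The move must satisfy $(x_i')^2\ge z'$ for all $i$, and

$$
3\pm x_i'\pm x_j'\pm x_k'\ge0
$$

for each clause, with the signs of its literals. The targets are the states at $T$ with $z>1$.

A winning move has $|x_i'|>1$ for all $i$, so the signs of $x'$ satisfy every clause. Conversely, a satisfying assignment gives a ranked pair with the constant move $x_i'=\pm2$, $z'=3$, and with $f_R=3$, $f_T=z-2$. For this pair, every conclusion at $R$ is a positive constant. The premise at $T$ contains $1-z\ge0$ and $z-2\ge0$, which sum to $-1\ge0$. Constant multipliers therefore suffice in the original translation.

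So the original algorithm, with $D=1$ and a complete solver, decides 3-SAT. The same holds for any sound algorithm that succeeds whenever a ranked pair of degree at most one exists. The game has $N=O((n+m)\log(n+m))$ bits. A running time of $2^{O(N^{1-\varepsilon})}$ would solve 3-SAT in time $2^{o(n+m)}$, contradicting the Exponential Time Hypothesis [Impagliazzo et al., 2001].

**Example 3 (Why the strategy must decrease the certificate).** Let $(x,y)$ range over $[0,1]\times[0,3]$. From the initial label $S$, SAFE chooses $x>0$, sets $y=3$ and passes to the label $R$. There REACH repeatedly keeps $x$ and chooses $y'$ with $y'=(1-x)y$ or $(y')^2=x$. The targets are the states at $R$ with $y<2$.

The square-root move makes $f_S=4$, $f_R=y$ a polynomial ranking certificate. The other move is a polynomial winning strategy. Nevertheless, there is no ranked pair.

Indeed, by Theorem 3, the strategy of a ranked pair would win within some fixed number $K$ of moves. Until then, the value of $y$ after $k$ moves of REACH is a polynomial $y_k(x)$. Each equation $y_k(x)^2=x$ has finitely many solutions. SAFE can choose $x>0$ avoiding these for all $k\le K$, and so small that $3(1-x)^K\ge2$. The target is then not reached in time.

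Thus, if $f$ and $\sigma$ are merely assumed to exist separately, even the original constraints of Step 2 can be unsatisfiable for every $D$.

## 6 Conclusion

For polynomial games with rational data, the search for a ranked pair reduces to the single identity (2). Evaluating the identity gives soundness, one localization argument gives semi-completeness, and counting coefficients gives the time bound for fixed $D$. We have not implemented the method, and how its required values of $D$ compare with those of the original translation on practical games remains to be studied.

## Appendix A: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $s_0,s_1,\dots$ be a play that follows the strategy. If $s_0,\dots,s_{k-1}$ avoid $\mathcal O$, induction gives $0\le f(s_k)\le f(s_0)-k$. Hence $k\le f(s_0)$. By (C3), a memoryless strategy of this kind exists. ∎

*Proof of Theorem 4.* Put $W_0=\mathcal O$. Obtain $W_{k+1}$ from $W_k$ by adding the REACH states with some successor in $W_k$ and the SAFE states with all successors in $W_k$. Let $f(s)$ be the least $k$ with $s\in W_k$, or $-1$ if there is none. Then (C2) and (C3) hold by construction.

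Let $W=\bigcup_kW_k$. A REACH state outside $W$ has no successor in $W$. A SAFE state outside $W$ has a successor outside $W$, since otherwise its finitely many successors would lie in a single $W_k$. So from outside $W$, SAFE can avoid $\mathcal O$ forever. As REACH wins, $s_0\in W$, which is (C1). ∎

## Appendix B: Proof of Theorem 5

**Lemma 6.** *A real vector $c$ describes a ranked pair if and only if $q_1(c;\cdot),\dots,q_m(c;\cdot)$ have no common real zero.*

*Proof.* Fix $x,x'$ and consider the two equations of an atom. If $p\ge0$, the second forces $b_\varphi=1$, and $u_\varphi=\sqrt p$ solves the first. If $p<0$, the first forces $b_\varphi=0$, and $u_\varphi=1/\sqrt{-p}$ solves the second. By induction on subformulas, the equations in the table are solvable and force every $b_\varphi$ to equal the truth value of $\varphi$. So $(x,x')$ extends to a solution with $b_\Phi=0$ exactly when $\Phi(c;x,x')$ is false. Now apply (1). ∎

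**Lemma 7.** *If $q_1,\dots,q_m\in\mathbb R[y]$ have no common real zero, then $1+\sum_{i=1}^t g_i^2=\sum_{j=1}^m h_jq_j$ for some $t\ge0$ and some $g_i,h_j\in\mathbb R[y]$.*

*Proof.* Let $S$ be the set of polynomials of the form $1+\sum_i g_i^2$. It is closed under multiplication, so the fractions $a/s$ with $a\in\mathbb R[y]$ and $s\in S$ form a ring $A$. Suppose that no identity as stated exists. Then the $q_j$ generate a proper ideal of $A$, since clearing denominators in a representation of $1$ would give such an identity. Choose a maximal ideal $\mathfrak m$ containing them. The field $K=A/\mathfrak m$ contains $\mathbb R$, and the image of $y$ is a common zero of the $q_j$ over $K$. Any finitely many elements of $A$ have a common denominator $s\in S$, and

$$
1+\sum_i\Big(\frac{a_i}{s}\Big)^2=\frac{s^2+\sum_i a_i^2}{s^2}.
$$

The numerator lies in $S$, so this element is a unit of $A$ and is nonzero in $K$. Thus $-1$ is not a sum of squares in $K$. By Fact A, the $q_j$ have a common real zero, a contradiction. ∎

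*Proof of Theorem 5.*

*(Soundness)* A solution of $Q_D$ makes (2) an identity. At a common real zero of the $q_j$, its left side would be at least $1$ and its right side would be $0$. So there is no such zero, and the returned pair is ranked by Lemma 6. Its strategy wins by Theorem 3.

*(Semi-completeness)* Fix a ranked pair $(f,\sigma)$. For $D$ at least its degree, substitute its coefficients, padded with zeros, for $c$. Neither the variables $y$ nor the resulting polynomials $q_j\in\mathbb R[y]$ depend on $D$. Lemmas 6 and 7 give an identity $1+\sum_{i=1}^t g_i^2=\sum_j h_jq_j$.

Let $D_0$ bound $t$, the degrees of $f,\sigma,g_i,h_j$, and the total number of nonzero coefficients of these polynomials. For every $D\ge D_0$, padding with zeros gives a solution of $Q_D$ with at most $D$ nonzero entries. Either variant of Step 4 therefore finds a solution, and by the soundness argument it describes a ranked pair.

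*(Complexity)* The formula $\Phi$ has $N^{O(1)}$ subformulas, so $m$ and the number of variables in $y$ are $N^{O(1)}$. Each template and each $q_j$ has $N^{O(D)}$ terms. Expanding (2) and clearing denominators thus produces $Q_D$, with $k=N^{O(D)}$ unknowns, in time $N^{O(D)}$.

Step 4 makes at most $k^D$ calls to Fact B. Each call concerns a quadratic system of size $N^{O(D)}$ in $D$ unknowns, with every equation written as two inequalities. For fixed $D$, both the number of calls and the cost of each are polynomial in $N$. The unrestricted variant makes one call in $k$ unknowns, which for fixed $D$ costs $2^{N^{O(1)}}$. ∎
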